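\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\poly}{\operatorname{poly}(m)}
\newcommand{\TV}{\mathrm{TV}}

\title{Degree three Markov moves mix rapidly for Forman--Ricci curvature of sparse random graphs}
\author{Claude}
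\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs with prescribed vertex degrees and Forman--Ricci curvature frequencies can be explored with a Markov basis. Coons and Zucal (2026) showed that this basis needs moves of unbounded degree, and gave a lattice basis of degree three moves as a substitute. We prove that degree three moves and transpositions suffice for sampling from typical sparse graphs. Start the chain that rewires three edges at a time at an Erd\H{o}s--R\'enyi graph $G(n,p)$ with $1\le np\le n^{1/40}$. With high probability, after polynomially many steps it is asymptotically uniform on all simple graphs with exactly the same degrees and curvature frequencies, while transpositions alone reach a vanishing fraction of them. The mixing result extends to random graphs with given degrees and any bounded potential on the curvature. Here we assume that the maximum degree is at most $m^{1/40}$, where $m$ is the number of edges, and that the degree frequencies are roughly unimodal with two consecutive degrees near the peak.
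\end{abstract}

\section{Introduction}

Discrete curvatures describe the geometry of a network by attaching a number to each edge. One of the simplest is Forman--Ricci curvature \cite{forman}, which depends only on the degrees of the two endpoints. To decide which features of an observed network are explained by its curvature, one would like to compare it with uniformly random graphs having the same degrees and the same number of edges of each curvature. We call the set of these graphs the \emph{fiber} of the network. The difficulty lies in sampling from it.

Roost, Devriendt, Zucal and Jost \cite{roost} approached this problem through the Markov bases of Diaconis and Sturmfels \cite{DS}. They connected every fiber by transpositions, which preserve the joint degree matrix \cite{SP}, and by finitely many Markov moves, which change it. These moves could only be computed for maximum degree $\Delta\le 8$. Coons and Zucal \cite{CZ} then proved that moves of degree at least quadratic in $\Delta$ are indispensable. They also classified the moves of degree three, which is the least possible degree, extracted a lattice basis from them, and used it to explore fibers by reinforcement learning. The question behind both papers remained open: can a fiber be sampled in polynomial time with moves that one can write down?

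The general theory does not settle this. A lattice basis connects tables whose entries are all large \cite{HAT}, but the joint degree matrix of a sparse random graph has entries of all sizes, including many zeros. The mixing results of \cite{windisch,SW} concern a fixed constraint matrix, while ours grows with $\Delta$. For transpositions within one joint degree matrix, rapid mixing was established for balanced realizations \cite{EMT} and for two degree classes \cite{AK}. We know of no earlier mixing bound for curvature fibers.

In this paper we answer the question positively for typical sparse graphs. We study the chain that reconnects the ends of three random edges and keeps the result if it lies in the fiber. Each step changes the joint degree matrix by a degree three move or not at all. The starting graph is drawn from the exponential family whose sufficient statistic is the curvature frequency sequence, with arbitrary bounded parameters and a given degree sequence. We require that $\Delta\le m^{1/40}$, where $m$ is the number of edges, and that the degree sequence is bell-shaped in the weak sense of Definition~\ref{def:bell}. Theorem~\ref{thm:main} states that after polynomially many steps the expected total variation distance from the uniform distribution on the fiber is $O(m^{-1/60})$. It applies to $G(n,p)$ with $1\le np\le n^{1/40}$, and to random graphs with Poisson, geometric or log-normal degrees. It concerns typical fibers and typical starting points. By \cite{CZ}, degree three moves do not connect every fiber.

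The proof uses two columns of the joint degree matrix, which we call the spine, to absorb the constraints on all common degrees. Summing out the spine replaces these hard constraints by a convex quadratic potential. We control this potential by a Bochner inequality \cite{BCDP}, applied to two independent samples at once. The constraints on rare degrees remain hard, but they form a matching problem with a band structure. We treat it with the encoding method of Jerrum and Sinclair \cite{JS} and the mountain climbing argument of Dyer, Jerrum and M\"uller \cite{DJM}, and we realize each step by degree three moves.

\subsection*{Organization}

Section~\ref{sec:def} defines the chain and the random graph model and proves two facts about Markov chains. Section~\ref{sec:typical} describes typical joint degree matrices. Section~\ref{sec:patterns} deals with transpositions and simplicity, Section~\ref{sec:spine} with common degrees, and Section~\ref{sec:paths} with rare degrees. Section~\ref{sec:mixing} contains the main theorem and its consequences.

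\section{Definitions and notation}\label{sec:def}

Graphs have labeled vertices and no isolated vertices, and are simple unless we call them multigraphs. We write $m$ for the number of edges, $\Delta$ for the maximum degree and $V_a$ for the set of vertices of degree $a$. A vertex of degree $a$ carries $a$ \emph{half-edges}, each of which is also said to have degree $a$. Thus
\[
s_a:=a|V_a|
\]
is the number of half-edges of degree $a$.

\subsection{Curvature fibers and the rewiring chain}

The \emph{Forman--Ricci curvature} of an edge $uv$ is $4-\deg(u)-\deg(v)$. The \emph{curvature frequencies} of a graph count its edges of each curvature, or equivalently of each degree sum $\kappa=\deg(u)+\deg(v)$. The \emph{joint degree matrix} (JDM) counts, for $a\le b$, the edges with endpoint degrees $\{a,b\}$. A \emph{Markov move} is an integer vector whose addition to a JDM preserves the degree and curvature frequencies. Its \emph{degree} is the sum of its positive entries. A \emph{transposition} replaces edges $ux,vy$ with $\deg(u)=\deg(v)$ by $uy,vx$.

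\begin{definition}
The \emph{fiber} $\Omega(G)$ consists of the graphs on $V(G)$ with the same vertex degrees and curvature frequencies as $G$. We write $\pi=\pi_G$ for the uniform distribution on it. The \emph{rewiring chain} $P$ stays put with probability $1/2$. Otherwise it chooses three distinct edges uniformly and pairs their six half-edges uniformly. It moves to the result if that lies in the fiber.
\end{definition}

The chain is symmetric, and each of its nonzero transition probabilities is at least $m^{-3}/5$. There are no Markov moves of degree one or two \cite[Section 4]{CZ}, so a step either fixes the JDM or applies a degree three move.

\begin{example}\label{ex:slide}
Describe edges by their endpoint degrees. The replacement
\[
(a,b),\ (a-1,c+1),\ (b+1,c)\quad\longrightarrow\quad (a-1,b+1),\ (a,c),\ (b,c+1)
\]
uses the same six degrees on both sides and preserves the three sums. We call it a \emph{slide} of the first edge.
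\end{example}

\subsection{Random graphs with bell-shaped degrees}

Fix a constant $K\ge1$ and a degree sequence $\bd$ with sum $2m$.

\begin{definition}\label{def:bell}
The sequence $\bd$ is \emph{$K$-bell-shaped} if
\begin{itemize}
\item[(i)] $s_b\ge \min(s_a,s_{a'})/K$ whenever $a<b<a'$ and $\min(s_a,s_{a'})\ge m^{1/3}$;
\item[(ii)] there is a degree $c$ with $\min(s_c,s_{c+1})\ge \max_a s_a/K$.
\end{itemize}
\end{definition}

In particular, the rare degrees on either side may be irregular and have gaps. Given $w:\ZZ\to[1,K]$, we consider the distribution
\[
\PP_w(G)\ \propto \prod_{uv\in E(G)} w\big(\deg(u)+\deg(v)\big)
\]
on graphs with degree sequence $\bd$. The choice $w=1$ gives the uniform distribution. For every $w$, conditioning on the curvature frequencies gives the uniform distribution on a fiber.

Throughout, $\bd$ is $K$-bell-shaped, $c$ is as in (ii), $m$ is large in terms of $K$, and
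\[
\Delta\le D:=m^{1/40},\qquad h:=D^2\log^2 m .
\]
The symbols $O(\cdot)$, $o(\cdot)$, $\gtrsim$ and $\asymp$ are uniform once $K$ is fixed. We write $\poly$ for a quantity at most $m^C$ with $C$ an absolute constant, and ``boundedly many'' means at most an absolute constant.

\subsection{Two facts about Markov chains}

The Dirichlet form of $P$ is $\cE(f)=\frac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2$. The first lemma shows that a Poincar\'e inequality with a small additive error gives mixing from most starting points. It combines a standard pruning argument with entropy dissipation, as used for locally stationary distributions in \cite{LMRRW}.

\begin{lemma}\label{lem:start}
Let $P$ be a symmetric chain on a finite set $\Omega$ with $P(x,x)\ge1/2$, and let $\pi$ be uniform. Suppose that $\Var_\pi(f)\le R\,\cE(f)+\varepsilon$ for all $f:\Omega\to[0,1]$. Then
\[
\sum_x\pi(x)\,\|P^T(x,\cdot)-\pi\|_{\TV}\le 36\varepsilon+17R\sqrt{\log|\Omega|/T}.
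\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1/36$. Put $\phi=1/(6R)$, and let $S$ be a maximal set, possibly empty, with $\pi(S)\le 2/3$ and $\cE(1_S)\le\phi\pi(S)$. The hypothesis applied to $1_S$ gives $\pi(S)\le6\varepsilon\le 1/6$. Let $\Omega'=\Omega\setminus S$. By maximality, every nonempty $B\subseteq\Omega'$ with $\pi(B)\le1/2$ sends stationary flow more than $\phi\pi(B)$ to $\Omega'\setminus B$. By Cheeger's inequality \cite{LP}, the chain restricted to $\Omega'$ has spectral gap at least $\phi^2/2$. So for any function $g$ with mean $\gamma$ on $\Omega'$,
\begin{equation}\label{eq:cheeger}
\sum_{y\in\Omega'}\pi(y)(g(y)-\gamma)^2\le72R^2\,\cE(g).
\end{equation}

Let $g_t^2$, with $g_t\ge0$, be the density of $P^t(x,\cdot)$ with respect to $\pi$, and write $\Ent(u)=\EE[u\log u]-\EE u\log\EE u$. The inequality $\Ent(g^2)\ge\Var(g)$ for $g\ge0$ and the laziness of $P$ give
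\[
\Ent_\pi(g_t^2)-\Ent_\pi(g_{t+1}^2)=\sum_y\pi(y)\Ent_{P(y,\cdot)}(g_t^2)\ge\sum_y\pi(y)\Var_{P(y,\cdot)}(g_t)\ge\cE(g_t).
\]
Hence $\sum_{t<T}\cE(g_t)\le\log|\Omega|$. The mean $\gamma$ of $g_t$ on $\Omega'$ satisfies $\gamma^2\pi(\Omega')\le1$. By \eqref{eq:cheeger} and Cauchy--Schwarz,
\[
\|P^t(x,\cdot)-\pi\|_{\TV}\le\|g_t^2-\gamma^2\|_{L^1(\pi)}\le17R\sqrt{\cE(g_t)}+P^t(x,S)+2\pi(S).
\]
The left side is nonincreasing in $t$. Averaging over $t<T$ and over $x$ proves the claim.
\end{proof}

The second lemma is an instance of the Bochner method of \cite{BCDP}. Closely related criteria for Ising models appear in \cite{wang,GSZ}, and we claim no novelty for it. What matters here is that $Q$ may have large operator norm.

\begin{lemma}\label{lem:cube}
Let $\nu(\xi)\propto\exp(-\frac12\xi^TQ\xi+\beta^T\xi)$ be a probability distribution on $\{0,1\}^k$. Suppose that $Q$ is positive semidefinite and that each of its rows has Euclidean norm at most $1$. Then every function $\Phi$ satisfies
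\[
\Var_\nu(\Phi)\le\sum_{\{\xi,\xi'\}}\sqrt{\nu(\xi)\nu(\xi')}\,\big(\Phi(\xi)-\Phi(\xi')\big)^2,
\]
where the sum runs over the edges of the cube.
\end{lemma}

\begin{proof}
Let $\xi^i$ be $\xi$ with coordinate $i$ flipped. Put $c_i(\xi)=\sqrt{\nu(\xi^i)/\nu(\xi)}$ and $L_i\Phi(\xi)=c_i(\xi)(\Phi(\xi)-\Phi(\xi^i))$. The operator $L=\sum_iL_i$ is self-adjoint in $L^2(\nu)$, and $\langle\Phi,L\Phi\rangle$ is the right side above. Its kernel consists of the constants, so it suffices to show that $\|L\Phi\|^2\ge\langle\Phi,L\Phi\rangle$.

Let $g_i=\Phi|_{\xi_i=1}-\Phi|_{\xi_i=0}$ and $u_i=c_ig_i$. Fix $i\ne j$, and put $\epsilon=(-1)^{\xi_i+\xi_j}$ and $\theta=Q_{ij}/4$. Then $L_i\Phi\cdot L_j\Phi=\epsilon u_iu_j$. On a square in directions $i,j$ we have $\nu c_ic_j=\bar\nu e^{\epsilon\theta}$, where $\bar\nu$ is the geometric mean of $\nu$ on that square. Summing over its four corners,
\[
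\sum\nu\,(\epsilon-\tanh\theta)\,u_iu_j=\frac{\bar\nu}{\cosh\theta}\sum\epsilon\, g_ig_j\ge0,
\]
because the last sum is the square of the mixed second difference of $\Phi$. Therefore
\[
\|L\Phi\|^2\ge\EE_\nu\Big[\sum_iu_i^2+\sum_{i\ne j}\tanh(Q_{ij}/4)u_iu_j\Big]\ge\Big(1-\frac14-\frac1{16}\Big)\EE_\nu\sum_iu_i^2 .
\]
Here we used $u^TQu\ge0$, $Q_{ii}\le1$, $|\tanh\theta-\theta|\le\theta^2$ and $\sum_jQ_{ij}^2\le1$. Finally,
\[
\EE_\nu\sum_iu_i^2=\sum_{\{\xi,\xi'\}}(\nu(\xi)+\nu(\xi'))(\Phi(\xi)-\Phi(\xi'))^2\ge2\langle\Phi,L\Phi\rangle.\qedhere
\]
\end{proof}

\section{Typical joint degree matrices}\label{sec:typical}

We first sort the degrees by how common they are. Let
\[
I_0=[\ell_0,r_0]\ \subseteq\ I_1=[\ell_1,r_1]\ \subseteq\ I=[\ell,r]
\]
be the smallest integer intervals containing all $a$ for which $s_a$ is at least $m^{0.6}$, $m^{0.46}$ and $m^{1/3}$, respectively. On each interval, $s_a$ is at least the corresponding threshold divided by $K$. We have $s_c,s_{c+1}\gtrsim m/D$, so $c,c+1\in I_0$. Degrees in $I$ are \emph{core degrees}, and half-edges of any other degree are \emph{tail half-edges}.

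We say that $b'$ is \emph{beyond} $b$ if $b'\ge b\ge c+1$ or $b'\le b\le c$. Definition~\ref{def:bell} implies that
\begin{equation}\label{eq:beyond}
s_{b'}\le K^2s_b\qquad\text{if $b\in I$ and $b'$ is beyond $b$.}
\end{equation}

It is convenient to orient the edges of a graph uniformly at random. A \emph{cell} is an ordered pair $(a,b)$ of degrees occurring in $\bd$. The \emph{table} $N$ of an oriented graph counts its edges in each cell. To describe its typical value, choose $\lambda_a>0$ with $\lambda_a\sum_bw(a+b)\lambda_b=s_a$ for each occurring degree $a$. Such numbers are obtained by minimizing $\frac12\sum_{a,b} w(a+b)\lambda_a\lambda_b-\sum_a s_a\log\lambda_a$. Summing the equations gives $\sum_a\lambda_a\asymp\sqrt m$, and hence
\[
\mu_{ab}:=\tfrac12w(a+b)\lambda_a\lambda_b\asymp s_as_b/m .
\]

\begin{definition}
A table is \emph{balanced} if $|N_{ab}-\mu_{ab}|\le\sqrt{h\mu_{ab}}+h$ for every cell. It is \emph{admissible} if every cell with $N_{ab}\ne0$ either has a coordinate in $I_0$, or has one coordinate in $I_1$ and the other in $I$.
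\end{definition}

Two edges of a multigraph are \emph{far} if no endpoint of one is equal or adjacent to an endpoint of the other. Each edge is far from all but $O(D^2)$ edges.

\begin{proposition}\label{prop:typical}
Under $\PP_w$, the table is inadmissible with probability $O(m^{-1/60})$ and unbalanced with probability at most $e^{-h/3}$.
\end{proposition}

\begin{proof}
Let $\mathbb Q$ be the distribution on all pairings of the half-edges with the same edge weights. Conditioning $\mathbb Q$ on simplicity gives $\PP_w$.

Fix half-edges $\alpha,\alpha'$. In a pairing that contains $\alpha\alpha'$, choose a far pair $\beta\beta'$ and switch to $\alpha\beta,\alpha'\beta'$. There are at least $m/2$ choices, and the result determines both the original pairing and the choice. The weight changes by a factor of at most $K^2$, and simplicity is preserved. So $\alpha\alpha'$ is present with probability $O(1/m)$ under $\mathbb Q$. The same holds conditionally on simplicity, or on the presence of one other prescribed pair.

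In particular $\EE_wN_{ab}=O(s_as_b/m)$. A cell excluded by admissibility has $s_as_b\le m^{0.6+1/3}$ or $s_as_b\le m^{0.92}$. The expected number of edges in such cells is $O(D^2m^{-1/15})=O(m^{-1/60})$.

Under $\mathbb Q$, the expected number of loops and repeated edges is $O(D^2)$, so with probability at least $1/2$ there are $O(D^2)$ of them. Each can be removed by a switch with a far edge that is not a loop. A simple pairing is reached from at most $m^{O(D^2)}$ pairings in this way, with weight ratio $K^{O(D^2)}$. Hence $\mathbb Q(\text{simple})\ge m^{-O(D^2)}$.

There are $\prod_as_a!/\prod_{a,b}N_{ab}!$ oriented pairings with table $N$. Under $\mathbb Q$, the table therefore consists of independent Poisson variables with means $\mu_{ab}$, conditioned on $\sum_b(N_{ab}+N_{ba})=s_a$ for all $a$. This event has probability at least $m^{-O(D^2)}$. Indeed, it contains the table obtained from $\lfloor\mu\rfloor$ by pairing the $O(D^2)$ remaining half-edges arbitrarily, and $1/m\lesssim\mu_{ab}\le m$.

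A Poisson variable with mean $\mu$ deviates from $\mu$ by more than $\sqrt{h\mu}+h$ with probability at most $2e^{-h/2}$. After both conditionings, the probability of an unbalanced table is at most $m^{O(D^2)}e^{-h/2}\le e^{-h/3}$.
\end{proof}

In the next three sections we fix a fiber $\Omega$ with degree sequence $\bd$ and a function $f:\Omega\to[0,1]$. Let $\varepsilon_1$ and $\varepsilon_2$ be the probabilities under $\pi$ that the table is inadmissible and unbalanced, respectively. Our goal is the inequality
\begin{equation}\label{eq:goal}
\Var_\pi(f)\le\poly\,\cE(f)+O(\varepsilon_1+m\varepsilon_2).
\end{equation}

\section{Patterns and transpositions}\label{sec:patterns}

In this section we show that one may forget which vertex of a core degree an edge is attached to. Let $\kappa_1,\dots,\kappa_m$ be the degree sums prescribed by $\Omega$. We call $i\in[m]$ a \emph{slot}, and each slot has two ordered \emph{places}.

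\begin{definition}
A \emph{realization} distributes the $2m$ half-edges bijectively over the places so that the degrees in slot $i$ add up to $\kappa_i$. If no slot contains two tail half-edges, the \emph{pattern} of the realization is obtained by replacing each half-edge of core degree by that degree. Tail half-edges keep their names. Two patterns are \emph{adjacent}, written $\eta\sim\eta'$, if they differ in at most three slots.
\end{definition}

A realization defines an oriented multigraph, and a uniform simple realization gives a uniformly oriented sample from $\pi$. Let $\rho(\eta)$ be the probability that it has pattern $\eta$. Let $\bar f(\eta)$ and $v(\eta)$ be the conditional mean and variance of $f$ given this event. Every pattern has $\prod_{a\in I}s_a!$ realizations, and we write $q(\eta)$ for the fraction that are simple. Thus $\rho\propto q$. These quantities do not change when slots with equal sums are permuted.

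Fix a pattern. A \emph{swap} exchanges the half-edges in two places with the same core degree. For $U\subseteq[m]$, let $\Sigma_U$ be the set of realizations of the pattern in which the slots in $U$ form a simple graph.

\begin{lemma}\label{lem:conflict}
If a slot $i\notin U$ contains the core degree $b$, then $|\Sigma_{U\cup\{i\}}|=(1-O(D^2/s_b))|\Sigma_U|$. Moreover, every $\Sigma_U$ is connected under swaps.
\end{lemma}

\begin{proof}
Fix a place of degree $b$ in slot $i$. A \emph{repair} of $\omega\in\Sigma_U$ swaps this place with a place in a slot $j$ far from $i$. The two new edges are not loops and are not parallel to any old edge. They are parallel to each other only if both slots were loops, and then $j\notin U$. So every repair lies in $\Sigma_{U\cup\{i\}}$.

Consequently, each element of $\Sigma_U\setminus\Sigma_{U\cup\{i\}}$ has at least $s_b-O(D^2)$ swaps at the fixed place that enter $\Sigma_{U\cup\{i\}}$, while each element of $\Sigma_{U\cup\{i\}}$ has $O(D^2)$ that leave it. Double counting gives the first claim.

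For the second claim we use induction, starting from the connected set $\Sigma_\emptyset$. Two repairs of $\omega$ that use mutually far slots have a common neighbor in $\Sigma_{U\cup\{i\}}$, obtained by permuting the three half-edges cyclically. By passing through a third repair, any two repairs of $\omega$ are connected in $\Sigma_{U\cup\{i\}}$. If $\omega,\omega'\in\Sigma_U$ differ by a swap, repair both with the same place, in a slot that is far from $i$ in both. The results again differ by a swap. Each element of $\Sigma_{U\cup\{i\}}$ is a neighbor of its own repairs, so connectivity passes from $\Sigma_U$ to $\Sigma_{U\cup\{i\}}$.
\end{proof}

The next proof uses the reduction to three particles from \cite{caputo}. Put $\Sigma=\Sigma_{[m]}$. For a swap $e$ at degree $a$, write $s_e=s_a$. Define $L_eg(\omega)=g(\omega)-g(\omega^e)$ if the result $\omega^e$ of the swap lies in $\Sigma$, and $L_eg(\omega)=0$ otherwise.

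\begin{lemma}\label{lem:gap}
The operator $L=\sum_eL_e/s_e$ on $\mathbb R^\Sigma$ has spectral gap at least $1/2$.
\end{lemma}

\begin{proof}
By connectivity, it suffices to show that $\|Lg\|^2\ge\frac12\langle g,Lg\rangle$. Note that $\langle g,Lg\rangle=\frac12\sum_e\|L_eg\|^2/s_e$. We expand $\|Lg\|^2$ over pairs $e,e'$ and discard the terms with $e=e'$.

Group the overlapping pairs by their three places, and split $\Sigma$ according to the orbits of the permutations of these places. On an orbit contained in $\Sigma$, the sum of the three operators $L_e$ is the Laplacian of $K_{3,3}$, whose gap is $3$. There we obtain
\[
\sum_{e\ne e'}\langle L_eg,L_{e'}g\rangle\ge\tfrac12\sum_e\|L_eg\|^2 .
\]
On any other orbit the same inequality holds with $-1$ in place of $\frac12$. If $\omega,\omega^e\in\Sigma$ and the third place is in a slot far from the slots of $e$, then the whole orbit lies in $\Sigma$. So the overlapping pairs contribute at least
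\[
\sum_e\frac{s_e/2-O(D^2)}{s_e^2}\|L_eg\|^2=(1-o(1))\langle g,Lg\rangle .
\]

For disjoint $e,e'$, an orbit $\{\omega,\omega^e,\omega^{e'},\omega^{ee'}\}$ contained in $\Sigma$ contributes a square. All other contributions come from $\omega$ with $\omega,\omega^e,\omega^{e'}\in\Sigma$ and $\omega^{ee'}\notin\Sigma$. This cannot happen if one slot of $e'$ is far from all slots of $e$. So it happens for $O(D^4)$ swaps $e'$ once $\omega$ and $e$ are given. By the inequality of arithmetic and geometric means, the total loss is at most $O(D^4)\sum_e\|L_eg\|^2/s_e^2=o(1)\langle g,Lg\rangle$.
\end{proof}

\begin{proposition}\label{prop:patterns}
We have
\[
\sum_\eta\rho(\eta)v(\eta)+\sum_{\eta\sim\eta'}\rho(\eta)\big(\bar f(\eta)-\bar f(\eta')\big)^2\le\poly\,\cE(f).
\]
\end{proposition}

\begin{proof}
Two simple realizations that differ in at most three slots define graphs that are equal or one step of $P$ apart. Lemma~\ref{lem:gap} therefore bounds the first sum.

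Let $\eta\sim\eta'$ agree outside three given slots. These slots contain the same symbols in both patterns. So a fixed permutation of their six places gives a bijection $\omega\mapsto\omega'$ between the realizations of $\eta$ and of $\eta'$. Apply Lemma~\ref{lem:conflict} three times, starting with $U$ equal to the set of other slots. It shows that the pairs $(\omega,\omega')$ with both members simple cover a fraction $1-o(1)$ of the simple realizations on each side. Sum the inequality
\[
(\bar f(\eta)-\bar f(\eta'))^2\le3(\bar f(\eta)-f(\omega))^2+3(f(\omega)-f(\omega'))^2+3(f(\omega')-\bar f(\eta'))^2
\]
over these pairs, and then over $\eta\sim\eta'$. Each pattern has $O(m^3)$ neighbors, so the outer terms are controlled by the first sum and the middle terms by $\cE(f)$.
\end{proof}

\section{Absorbing the degree constraints}\label{sec:spine}

For each $a\ne c+1$ with $a-1,a\in I$, we call $(a,c)$ and $(a-1,c+1)$ the \emph{spine cells} of sum $a+c$. A spine cell $\sigma$ with first coordinate $b$ satisfies
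\begin{equation}\label{eq:spine}
\mu_\sigma\gtrsim s_b/D\gtrsim m^{1/3}/D .
\end{equation}
We now forget which of the two spine cells a slot occupies.

\begin{definition}
A \emph{word} $z$ assigns an entry $z_i$ to each slot. The entry is either a star $*$, which is allowed if $\kappa_i$ is the sum of a spine cell, or an ordered pair of symbols whose degrees form a non-spine cell of sum $\kappa_i$. A symbol is a core degree or a tail half-edge. We require that every tail half-edge occurs exactly once and that no entry contains two. Entries with a tail half-edge are \emph{tail entries}, and all others are \emph{core entries}.
\end{definition}

Each pattern gives a word, by replacing its spine cells by stars. The point of the definition is that words obey no constraint on how often a core degree occurs.

\begin{lemma}\label{lem:table}
For every word $z$ there is a unique integer table $N(z)$ that has the prescribed degree and curvature frequencies and counts the entries of $z$ in each non-spine cell. For a spine cell $\sigma$ with first coordinate $b$, the number $N_\sigma(z)$ is a constant plus one contribution from each slot. This contribution depends only on the slot and its entry, and has absolute value at most $2$. It vanishes unless the entry contains a core degree beyond $b$, or is a star both of whose cells do.
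\end{lemma}

\begin{proof}
The values at the two spine cells of a given sum must add up to the number of stars of that sum. First put every star of sum $a+c$ in the cell $(a-1,c+1)$. The resulting errors $\delta_b$ in the numbers of half-edges are supported on $I$ and satisfy $\sum\delta_b=\sum b\delta_b=0$. Moving one unit to $(a,c)$ changes them by $(\be_a-\be_{a-1})-(\be_{c+1}-\be_c)$. These vectors form a basis of the lattice of all such $\delta$, which proves existence and uniqueness.

For $a\ge c+2$, counting the half-edges with degree in $[a,r]$ gives
\[
N_{a,c}(z)=\sum_{b=a}^rs_b-\#\{\text{symbols of $z$ in $[a,r]$}\}-\#\{\text{stars of sum}>a+c\}.
\]
Subtracting this from the number of stars of sum $a+c$ gives $N_{a-1,c+1}(z)$. Both expressions have the stated form. The case $a\le c$ follows by the reflection $b\mapsto2c+1-b$.
\end{proof}

A word is \emph{good} if its table is balanced and admissible. It is \emph{nearly balanced} if $|N_{ab}-\mu_{ab}|\le2(\sqrt{h\mu_{ab}}+h)$ for $a,b\in I$, and $N_{ab}\le4(\mu_{ab}+h)$ for all other cells. Good words are nearly balanced. By \eqref{eq:spine}, a nearly balanced word $z$ has large positive values on the spine. It therefore comes from exactly
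\[
W(z)=\prod_a\binom{N_{a,c}(z)+N_{a-1,c+1}(z)}{N_{a,c}(z)}
\]
patterns, where the product runs over the pairs of spine cells. These patterns differ by permutations of slots, so $q(z)$ and $\bar f(z)$ are well defined. Their total probability is $\rho(z)\propto W(z)q(z)$.

For a vector $u$ indexed by cells, define the following two quadratic forms in its spine coordinates:
\[
\|u\|^2=\sum_\sigma\frac{u_\sigma^2}{\mu_\sigma},\qquad
\Psi(u)=\|u\|^2-\sum_a\frac{(u_{a,c}+u_{a-1,c+1})^2}{\mu_{a,c}+\mu_{a-1,c+1}} .
\]
By Cauchy--Schwarz, $0\le\Psi(u)\le\|u\|^2$. Let $\mu(z_i)$ be the value of $\mu$ at the cell of $z_i$, or the sum of its values at the two spine cells if $z_i$ is a star. Note that $m^{-2}\le\mu(z_i)\le m$.

\begin{lemma}\label{lem:gauss}
Any two nearly balanced words satisfy $q(z)=(1+o(1))q(z')$. Moreover, there is a constant $Z$ such that the function
\[
\nu(z):=\frac1Z\exp\Big(-\frac12\Psi(N(z)-\mu)\Big)\prod_{i=1}^m\mu(z_i),
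\]
defined on all words, satisfies $\rho(z)=(1+o(1))\nu(z)$ for every nearly balanced $z$.
\end{lemma}

\begin{proof}
Take patterns for $z$ and $z'$. After permuting slots, they agree on $\min(N_{ab}(z),N_{ab}(z'))$ slots of each cell with $a,b\in I$. Let $U$ be the set of these slots. The probability that $U$ forms a simple graph is the same for both patterns. Add the other slots one at a time with Lemma~\ref{lem:conflict}, using in each slot the core degree $b$ with the larger $s_b$. There are at most $D^2$ cells, so the total relative error is
\[
O\Big(D^4\big(\sqrt{h/m}+hm^{-1/3}+m^{-2/3}\big)\Big)=o(1).
\]
This proves the first claim.

Write $\Po_t$ for the Poisson probabilities with mean $t$. Then
\[
\binom{k+k'}{k}=\frac{\Po_t(k)\Po_{t'}(k')}{\Po_{t+t'}(k+k')}\cdot\frac{(t+t')^{k+k'}}{t^k\,t'^{\,k'}} .
\]
Apply this to each factor of $W(z)$, with $t,t'$ the corresponding values of $\mu$. For $|k-t|=O(\sqrt{ht})$ and $h=o(t)$, Stirling's formula gives
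\[
\log\Po_t(k)=-\tfrac12\log(2\pi t)-\frac{(k-t)^2}{2t}+O(h^{3/2}t^{-1/2}).
\]
By \eqref{eq:spine}, the errors add up to $O(D^{3/2}h^{3/2}m^{-1/6})=o(1)$. So the first fractions multiply to $(1+o(1))\exp(-\frac12\Psi(N(z)-\mu))$, up to a constant. The product $\prod_{a,b}\mu_{ab}^{N_{ab}(z)}$ depends only on the degree and curvature frequencies. Hence the second fractions multiply to a constant times $\prod_i\mu(z_i)$.
\end{proof}

Next we compare two words $x,y$. For each tail half-edge, join the slot that holds it in $x$ to the slot that holds it in $y$. The connected pieces are single slots, paths and cycles. A \emph{component} is a piece $\Gamma$ on which $x$ and $y$ differ. Exchanging the entries of $x$ and $y$ on $\Gamma$ gives two words $x^\Gamma,y^\Gamma$ with the same components. In this way, the ordered pairs of words are partitioned into cubes, with one coordinate for each component.

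Given $x,y$ and $\Gamma$, we call a word $z$ \emph{close to $x$} if, apart from boundedly many slots, $z_i=x_i$ outside $\Gamma$ and $z_i\in\{x_i,y_i\}$ on $\Gamma$. Closeness to $y$ is defined symmetrically.

\begin{lemma}\label{lem:close}
Let $x,y$ be good words.
\begin{itemize}
\item[(i)] If $z$ is close to $x$, then $z$ is nearly balanced, $\|N(z)-N(x)\|^2=o(D^{-3})$, and $\Psi(N(z)-\mu)=\Psi(N(x)-\mu)+o(1)$.
\item[(ii)] The vectors $u_\Gamma=N(x^\Gamma)-N(x)$ satisfy $\sum_\Gamma\|u_\Gamma\|^2=O(D^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sigma$ be a spine cell with first coordinate $b$. By Lemma~\ref{lem:table} and \eqref{eq:beyond}, the number of entries of $x$ and $y$ that contribute to $N_\sigma$ is $O(Ds_b)=O(D^2\mu_\sigma)$. Since $x$ and $y$ are balanced, the number of tail entries among them is $O(\tau_\sigma)$, where $\tau_\sigma=D^2(m^{-2/3}s_b+h)$. By \eqref{eq:spine},
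\begin{equation}\label{eq:tau}
Dh\,\|\tau\|^2=O(D^7h^3m^{-1/3})=O(m^{-1/120}\log^6m)=o(1).
\end{equation}

At most two of the entries $x_i,y_i$ with $i\in\Gamma$ are core entries. So if $z$ is close to $x$, then $N(z)-N(x)$ is $O(\tau_\sigma)$ at each spine cell $\sigma$, and $O(1)$ at the other cells in $I\times I$. At all remaining cells, $N(z)\le N(x)+N(y)+O(1)\le4(\mu+h)$. Together with \eqref{eq:tau} and $\|N(x)-\mu\|^2=O(Dh)$, this gives (i).

For (ii), split $u_{\Gamma,\sigma}$ into the contribution of the at most two core entries and that of the tail entries. This gives $\sum_\Gamma u_{\Gamma,\sigma}^2=O(D^2\mu_\sigma+\tau_\sigma^2)$. Now divide by $\mu_\sigma$ and sum over the at most $2D$ spine cells.
\end{proof}

We can now reduce a global change to the exchange of a single component.

\begin{proposition}\label{prop:cube}
We have
\[
\sum_{x,y\text{ good}}\rho(x)\rho(y)\big(\bar f(x)-\bar f(y)\big)^2\le O(1)\sum_{x,y\text{ good}}\rho(x)\rho(y)\sum_\Gamma\big(\bar f(x)-\bar f(x^\Gamma)\big)^2+O(m\varepsilon_2).
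\]
\end{proposition}

\begin{proof}
Consider a cube containing a good pair $(x,y)$, and give each point $(z,z')$ of it the weight $\nu(z)\nu(z')$. The product $\prod_i\mu(z_i)\mu(z_i')$ is constant on the cube, and
\[
N(z)=N(x)+\sum_\Gamma\xi_\Gamma u_\Gamma,\qquad N(z')=N(y)-\sum_\Gamma\xi_\Gamma u_\Gamma ,
\]
where $\xi_\Gamma\in\{0,1\}$ records whether $\Gamma$ has been exchanged. So the normalized weights have the form in Lemma~\ref{lem:cube}, with $Q$ equal to twice the Gram matrix of the $u_\Gamma$ for the form $\Psi$. This matrix is positive semidefinite. By Lemma~\ref{lem:close}, the squared norm of its row $\Gamma$ is at most $4\|u_\Gamma\|^2\sum_{\Gamma'}\|u_{\Gamma'}\|^2=o(1)$.

Let $\Phi(z,z')=\bar f(z)-\bar f(z')$ if both words are good, and $\Phi(z,z')=0$ otherwise. The antipodal map interchanges $z$ and $z'$, so $\Phi$ has mean zero. Apply Lemma~\ref{lem:cube} to $\Phi$, multiply by the total weight of the cube, and sum over the cubes. By Lemma~\ref{lem:gauss}, the left side becomes the left side of the proposition, up to a factor $1+o(1)$.

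On the right side, only edges with a good endpoint $(x,y)$ contribute. By Lemma~\ref{lem:close}, the other endpoint $(x^\Gamma,y^\Gamma)$ consists of nearly balanced words and has the same weight up to a factor $1+o(1)$. If it is good, the squared change in $\Phi$ is at most $2(\bar f(x)-\bar f(x^\Gamma))^2+2(\bar f(y)-\bar f(y^\Gamma))^2$. These edges give the first term. If it is not good, then one of its words is unbalanced, because exchanges preserve admissibility. Such endpoints have total weight $O(\varepsilon_2)$ by Lemma~\ref{lem:gauss}, and each lies on at most $m$ edges.
\end{proof}

\section{Paths of degree three moves}\label{sec:paths}

It remains to exchange one component by steps that change at most three slots. We begin with a lemma on permutations, adapted from \cite{DJM}. It uses the \emph{mountain climbing lemma} \cite{whittaker}: if two continuous piecewise linear functions on intervals both start at a common minimum value and end at a common maximum value, then two points can move continuously from the starts to the ends of the intervals so that the two function values are always equal. The points may backtrack, and one may wait while the other crosses a plateau.

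\begin{lemma}\label{lem:climb}
Let $a_i,\kappa_i$, for $i\in\ZZ/k\ZZ$, be integers with $\kappa_i-a_i\in I_0$ and $\kappa_i-a_{i+1}\in I_0$. Call a permutation $M$ of $\ZZ/k\ZZ$ \emph{valid} if $\kappa_i-a_{M(i)}\in I_0$ for all $i$. There is a sequence of $O(k^2)$ valid permutations from the identity to the shift $i\mapsto i+1$ such that consecutive terms differ by exchanging two values, and such that for each term $M$ there is a valid $M'$ with $\{M(i),M'(i)\}=\{i,i+1\}$ for all but boundedly many $i$.
\end{lemma}

\begin{proof}
Interpolate linearly to obtain $k$-periodic functions $a(t)$ and $\kappa(t)$, and put $H=a+\kappa$. Suppose that $s\le t\le s+k$ and $H(s)=H(t)$. Then $\kappa(t)-a(s)$ is the average of $\kappa(s)-a(s)$ and $\kappa(t)-a(t)$, so it lies between $\ell_0$ and $r_0$. It is also a convex combination of the integers $\kappa_j-a_i$ with $|i-s|<1$ and $|j-t|<1$. Changing $i$ or $j$ by one changes such an integer by at most $r_0-\ell_0$. Hence one of them lies in $I_0$.

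For these $i,j$, let $M_{s,t}$ be the cycle $(i\ \,i{+}1\,\cdots\,j)$ if $i\le j<i+k$. Let it be the identity if $j<i$, and the shift if $j\ge i+k$. This permutation is valid. Apart from boundedly many indices, it agrees with the shift on $[s,t]$ and with the identity elsewhere. So $M_{t,s+k}$ serves as $M'$ for it.

Let $t_0\le t_1\le t_0+k$ be a minimum and a maximum point of $H$. By the mountain climbing lemma, $(s,t)$ can move from $(t_0,t_0)$ to $(t_1-k,t_1)$ inside $[t_1-k,t_0]\times[t_0,t_1]$ with $H(s)=H(t)$ throughout. Sample this motion finely and cut out returns to the same unit square. We obtain $O(k^2)$ valid permutations from the identity to the shift, with consecutive ones differing at boundedly many indices.

Finally, if $\kappa_i\le\kappa_j$ and $a_{M(i)}\ge a_{M(j)}$, then exchanging $M(i)$ and $M(j)$ preserves validity, since both new differences lie between the two old ones. So two consecutive permutations can be joined by sorting both on the indices where they differ, with a fixed rule for ties. The inserted terms use the same $M'$ as their predecessor.
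\end{proof}

Call two words \emph{adjacent} if they come from adjacent patterns. Fix good words $x,y$ and a component $\Gamma$. Consider a pattern whose word is close to $x$. We use two operations on it. Each takes $O(D)$ steps between adjacent patterns and alters the word in at most three slots. All words along the way are thus close to $x$, and so they are nearly balanced.

\begin{itemize}
\item[(A)] \emph{Reverse a pair, or replace a pair of core degrees by any other with the same sum.} A reversal is one step. A replacement takes at most $D$ slides as in Example~\ref{ex:slide}, or their inverses. In that example the second edge is omitted if $a=c+1$, and the third is omitted if $b=c$. The auxiliary slots exist because spine cells are large. They move from one spine cell to the other, which does not affect the word.

\item[(B)] \emph{Replace two pairs $(\alpha,b),(\alpha',b')$ by $(\alpha',b+g),(\alpha,b'-g)$.} Here $\alpha,\alpha'$ are any symbols, $g=\deg\alpha-\deg\alpha'$, and we require $b\in I_0$, $b'\in I_1$ and $b+g,\,b'-g\in I$. Since $\mu_{bb'}\gtrsim m^{0.06}$ and $h=o(m^{0.06})$, there is a third slot in the cell $(b,b')$. Move it to $(b+g,b'-g)$ by (A). Then make the replacement and return the third slot to $(b,b')$, all in one step. This step only permutes the six symbols in the three slots.
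\end{itemize}

\begin{lemma}\label{lem:path}
There is a sequence of $\poly$ words from $x$ to $x^\Gamma$, with consecutive words adjacent, in which every term $z$ is close to $x$ and has a \emph{companion}. This is a word $z'$ close to $y$ such that $\{z_i,z_i'\}=\{x_i,y_i\}$ for all but boundedly many slots $i$.
\end{lemma}

\begin{proof}
If $\Gamma$ is a single slot, use (A), with companion $y$. Otherwise it suffices to say which slot of $\Gamma$ holds which tail half-edge. Using (A), we give a slot the entry $x_i$ or $y_i$ whenever it holds the same half-edge as in $x$ or in $y$, and we correct any core entry at the end. Words that occur during an operation use the companion of the preceding word. By admissibility, the core degree in every tail entry of $x$ or $y$ lies in $I_0$.

Suppose that $\Gamma$ is a cycle. Number its slots so that slot $i$ holds $\alpha_i$ in $x$ and $\alpha_{i+1}$ in $y$. Apply Lemma~\ref{lem:climb} with $a_i=\deg\alpha_i$. Each exchange is performed by (B), and $M'$ gives the companion.

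Suppose that $\Gamma$ is a path. Number its slots $0,\dots,k$ so that $\alpha_i$, for $1\le i\le k$, lies in slot $i$ in $x$ and in slot $i-1$ in $y$. Call a slot \emph{empty} if it holds no tail half-edge. We must move the empty slot from $0$ to $k$. A slot holding a half-edge of degree above $r$ has sum above $r+\ell_0$, and one holding a half-edge of degree below $\ell$ has sum below $\ell+r_0\le r+\ell_0$. So all the $\alpha_i$ lie on the same side of $I$. By symmetry, assume that their degrees exceed $r$.

Choose $i^\dagger\in\{0,k\}$ with the larger sum, and call this sum $\kappa^\dagger$. Both end slots carry a core entry in $x$ or in $y$, so admissibility gives $\kappa^\dagger\le r+r_1$. Call a slot of $\Gamma$ \emph{low} if $\kappa_i\le\kappa^\dagger$. A low slot has $\kappa_i-r\in I_1$, so when it is empty it can be given the pair $(r,\kappa_i-r)$. Hence (B), with $\alpha'=r$, moves a half-edge from a low slot to an empty low slot, provided that its partner lies in $I_0$ both before and after.

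We move the empty slot from each low slot $j$ to the next low slot $j'$. During this stage, the slots before $j$ follow $y$ and the slots after $j'$ follow $x$. If $j'=j+1$, one application of (B) suffices. Otherwise the slots $j+1$ and $j'-1$ are not low. Neighboring sums differ by at most $r_0-\ell_0$, so $\kappa_j$ and $\kappa_{j'}$ lie in $\kappa^\dagger-r_0+I_0$. Represent emptiness by a fictitious half-edge of degree $\kappa^\dagger-r_0$. It closes the slots $j,\dots,j'$ into a cycle, to which we apply Lemma~\ref{lem:climb}. A valid permutation can put the fictitious half-edge only in a low slot, that is, in $j$ or $j'$. So every exchange can be performed by (B).

It remains to construct companions during this stage. Use $x$ before $j$, use $y$ after $j'$, and use $M'$ on $j,\dots,j'$. If $j'=j+1$, use either of the two arrangements there. This leaves $\alpha_j$ unplaced if $j>0$, and $\alpha_{j'+1}$ unplaced if $j'<k$. One of $j,j'$ is empty. If it is $j$, put $\alpha_j$ there, and if it is $j'$, put $\alpha_{j'+1}$ there, in each case if that half-edge exists.

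At most one half-edge $\alpha$ now remains, and we claim that in this case slot $i^\dagger$ is empty. This is clear if $i^\dagger\notin\{j,j'\}$. If $i^\dagger=j=0$, the only half-edge to be placed was $\alpha_{j'+1}$, and it remains only when $j$ is the empty slot. The case $i^\dagger=j'=k$ is symmetric. Since $\alpha$ occupies a low slot in $x$ or in $y$, we have $\ell_0\le\kappa^\dagger-\deg\alpha\le r_1$. So $\alpha$ can be put in slot $i^\dagger$ together with a core degree. Any slot that is still empty is low and receives a core entry. The result is a word, and it is a companion.
\end{proof}

\begin{proposition}\label{prop:paths}
We have
\[
\sum_{x,y\text{ good}}\rho(x)\rho(y)\sum_\Gamma\big(\bar f(x)-\bar f(x^\Gamma)\big)^2\le\poly\,\cE(f).
\]
\end{proposition}

\begin{proof}
Let $z$ occur in the sequence for $(x,y,\Gamma)$, with companion $z'$. The products $\prod_i\mu(x_i)\mu(y_i)$ and $\prod_i\mu(z_i)\mu(z_i')$ differ in boundedly many factors. Lemmas~\ref{lem:gauss} and~\ref{lem:close} therefore give
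\[
\rho(x)\rho(y)\le\poly\,\rho(z)\rho(z').
\]

The pair $(z,z')$ determines $(x,y,\Gamma)$ up to $\poly$ choices. To see this, specify the exceptional slots and the entries of $x$ and $y$ in them. All sets $\{x_i,y_i\}$ are then known, and so are the components. Specify $\Gamma$ and the entry of $x$ in one of its slots. This determines $x$ and $y$ on $\Gamma$, because each tail half-edge occurs once in each word. In the remaining slots, $x_i=z_i$ and $y_i=z_i'$.

Summing over $z'$ shows that the triples whose sequence visits $z$ have total weight at most $\poly\rho(z)$. By Cauchy--Schwarz along each sequence, the left side of the proposition is at most
\[
\poly\sum_{z,\tilde z}\rho(z)\big(\bar f(z)-\bar f(\tilde z)\big)^2,
\]
where the sum runs over adjacent nearly balanced words.

Suppose that a pattern of $z$ becomes a pattern of $\tilde z$ by a change in three slots. The same change applies to every pattern of $z$ that agrees with it in those slots, and these form a fraction at least $m^{-3}$ of the patterns of $z$. So the last sum is at most $m^3\sum_{\eta\sim\eta'}\rho(\eta)(\bar f(\eta)-\bar f(\eta'))^2$. Proposition~\ref{prop:patterns} completes the proof.
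\end{proof}

\section{Rapid mixing on typical fibers}\label{sec:mixing}

We now combine the preceding sections.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $K\ge1$ and let $m$ be sufficiently large in terms of $K$. Let $\bd$ be a $K$-bell-shaped degree sequence with sum $2m$ and maximum degree at most $m^{1/40}$, and let $w:\ZZ\to[1,K]$. If $G$ is drawn from $\PP_w$, then for every $T\ge m^C$ the rewiring chain satisfies
\[
\EE\,\big\|P^T(G,\cdot)-\pi_G\big\|_{\TV}=O(m^{-1/60}),
\]
where the implied constant depends only on $K$.
\end{theorem}

\begin{proof}
Fix a fiber $\Omega$ and $f:\Omega\to[0,1]$. Write $\Var_\pi(f)=\frac12\EE(f(\omega)-f(\omega'))^2$ for two independent uniform simple realizations. Both have good words except with probability at most $2(\varepsilon_1+\varepsilon_2)$. Hence
\[
\Var_\pi(f)\le\varepsilon_1+\varepsilon_2+3\sum_\eta\rho(\eta)v(\eta)+\frac32\sum_{x,y\text{ good}}\rho(x)\rho(y)\big(\bar f(x)-\bar f(y)\big)^2 .
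\]
Propositions~\ref{prop:patterns}, \ref{prop:cube} and~\ref{prop:paths} now give \eqref{eq:goal}.

We have $\log|\Omega|\le2m\log(2m)$. So for a large enough absolute constant $C$, Lemma~\ref{lem:start} bounds the average distance on $\Omega$ at time $T$ by $O(\varepsilon_1+m\varepsilon_2+1/m)$. Given its fiber, $G$ is uniform on it. Averaging over fibers, Proposition~\ref{prop:typical} gives $\EE\varepsilon_1=O(m^{-1/60})$ and $\EE\varepsilon_2\le e^{-h/3}$.
\end{proof}

In particular, with high probability, transpositions and degree three moves connect $G$ to all but a vanishing fraction of its fiber. The hypotheses hold in the following standard models.

\begin{corollary}\label{cor:models}
Let $G$ be one of the following random graphs on $n$ vertices.
\begin{itemize}
\item[(i)] The graph $G(n,p)$ with $1\le np\le n^{1/40}$, with its isolated vertices removed.
\item[(ii)] A sample from $\PP_w$, where $w$ has values in a fixed interval $[1,K]$ and the degrees are drawn independently from a fixed distribution $(p_a)_{a\ge1}$, conditioned on an even sum. Here the support of $(p_a)$ is an interval with at least two elements, $ap_a$ is eventually nonincreasing, and $\sum_aa^{40}p_a<\infty$.
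\end{itemize}
Then $\|P^T(G,\cdot)-\pi_G\|_{\TV}\to0$ in probability for $T\ge n^{2C}$.
\end{corollary}

\begin{proof}
Given its degrees, $G(n,p)$ has distribution $\PP_1$. So in both cases it suffices to check that the degree sequence satisfies the hypotheses of Theorem~\ref{thm:main} with high probability. In (ii) we may ignore the parity condition, whose probability tends to $1/2$.

With high probability, we have $m\sim n^2p/2$ and $\Delta=O(np+\log n)$ in (i), and $m\ge n/2$ and $\Delta=o(n^{1/40})$ in (ii). Thus $\Delta\le m^{1/40}$.

In both cases $\Var|V_a|\le2\EE|V_a|$. This is clear in (ii). In (i), let $p_a$ be the probability that a vertex has degree $a$. The indicators of this event at two distinct vertices have covariance
\[
\frac{p_a^2\,(a-(n-1)p)^2}{(n-1)^2p(1-p)}\le\frac{p_a}{n-1}.
\]
By Chebyshev's inequality, with high probability $|s_a-\EE s_a|\le\frac1{10}\max(\EE s_a,n^{1/4})$ for all $a\le n^{1/20}$.

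In (i), $\EE s_a$ is proportional to the probability that a $\operatorname{Bin}(n-2,p)$ variable equals $a-1$. It is unimodal, and its values at the mode and at the next three integers are within a constant factor of each other. In (ii), $\EE s_a=nap_a$ is nonincreasing on its support up to a constant factor, and two consecutive values are of order $n$. In both cases the degree sequence is therefore bell-shaped with high probability, with a constant independent of $n$.
\end{proof}

Finally, we show that the degree three moves are needed. By the preceding proof, the extra hypothesis below holds with high probability for the graphs in Corollary~\ref{cor:models}(i).

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, suppose that at least four degrees satisfy $s_a\ge m^{0.6}$. Then the expected fraction of $\Omega(G)$ that has the same JDM as $G$ is $O(m^{-1/60})$.
\end{proposition}

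\begin{proof}
Let $\mathbf b$ be the move $\be_{13}+\be_{23}+\be_{24}-\be_{14}-\be_{22}-\be_{33}$, translated to four consecutive degrees in $I_0$. Its cells have $\mu_{ab}\gtrsim m^{0.2}$. Fix a fiber and a JDM in it, and let $\mathcal T$ be the set of balanced admissible tables that give this JDM.

The sets $\mathcal T+j\mathbf b$, for $0\le j\le D^2$, are disjoint and consist of tables of nearly balanced words. By the first claim of Lemma~\ref{lem:gauss}, the probability of such a table under $\pi$ is proportional to $(1+o(1))/\prod N_{ab}!$. The products of $\mu$ over the positive and the negative cells of $\mathbf b$ are equal. So adding $j\mathbf b$ changes $\prod N_{ab}!$ by a factor $\exp(O(D^2\sqrt h\,m^{-0.1}))=1+o(1)$. Hence $\mathcal T$ has probability $O(D^{-2})$, and the JDM has probability $O(D^{-2}+\varepsilon_1+\varepsilon_2)$. Now apply Proposition~\ref{prop:typical}.
\end{proof}

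We have not optimized the exponents $1/40$ and $C$. The results are asymptotic and give no guarantee at the sizes of the experiments in \cite{CZ}. They also leave open dense random graphs and heavy-tailed models such as the Barab\'asi--Albert graph. In the latter, two vertices of rare degree can be adjacent, so the constraints on rare degrees no longer form a matching problem. Whether moves of bounded degree suffice there is a natural question for future work.

\end{document}
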